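# Mathematical Programs with Equilibrium Constraints: a tight oracle lower bound for approximate M-stationarity with AKKT solvers, and algorithmic consequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many methods for mathematical programs with equilibrium constraints (MPECs) pass auxiliary nonlinear programs to a solver that certifies an approximate KKT (AKKT) condition. We determine how much such a solver can help in reaching MPEC-AKKT, the sequential form of M-stationarity. We consider minimization over a box with one complementarity constraint, for a black-box objective with Lipschitz $p$-th derivative. A scheme may pose, adaptively and at random, continuous variational inequalities over compact convex sets of any dimension. It receives an arbitrary exact solution of each, and pays only for the objective evaluations needed to evaluate the subproblem at one point. One call of unit cost gives an exact C-stationary point. We prove that, for small $\varepsilon$ and in sufficiently high dimension, an M-stationarity residual $\varepsilon$ has worst-case cost $\Theta(\varepsilon^{-(p+1)/p})$, the same order as with no solver at all. For Lipschitz gradients, the dimension-free rate of the projected gradient method therefore cannot be improved by any relaxation or penalty scheme that relies only on the AKKT stopping test of bounded subproblems.

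## 1 Introduction

This paper concerns the cost of computing approximately M-stationary points of the MPEC

$$\text{minimize } f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad 0\le H(x)\perp G(x)\ge 0. \tag{1}$$

A standard approach replaces (1) by a sequence of relaxed or penalized nonlinear programs (NLPs). The relaxation of Scholtes [24] leads to C-stationary points. Those of Kadrani, Dussault and Benchakroun [17] and of Kanzow and Schwartz [18] lead to M-stationary points if exact KKT points of the subproblems are computed. NLP solvers, however, stop at AKKT points [1]. Kanzow and Schwartz [19] showed by examples that the last two methods then lose their advantage.

Ramos [23] introduced the stopping condition appropriate for M-stationarity, called MPEC-AKKT, and its companion constraint qualification MPEC-CCP. Related conditions are studied in [2, 21]. He showed that AKKT and MPEC-AKKT do not imply each other, and that several NLP-based methods reach MPEC-AKKT under extra hypotheses on their iterates. His conclusions suggest that these hypotheses reflect a deeper relation between the two sequential conditions. Later work obtained M-stationarity by projecting onto the complementarity set itself [15]; see also [25] for recent complexity upper bounds.

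This leaves a question that does not refer to any particular relaxation. *Given a solver for AKKT points, and complete freedom in designing its subproblems, how expensive is MPEC-AKKT?*

We answer it, up to a constant factor, for a box with one complementarity constraint and subproblems over compact convex sets. Let the $p$-th derivative of $f$ be $L$-Lipschitz, let the initial optimality gap be at most $\Delta$, and put

$$T:=\Delta\,L^{1/p}\,\varepsilon^{-(p+1)/p}. \tag{2}$$

For small $\varepsilon$ and large dimension, Theorem 3.2 shows that the worst-case cost of residual $\varepsilon$ is of order $T$. The upper bound never calls the solver. The lower bound allows adaptive and randomized schemes, derivatives of every order, and exact solution of the subproblems, provided that the solver may return any solution. In the same model, C-stationarity costs 1.

The closest earlier results are the following.

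- Carmon, Duchi, Hinder and Sidford [10] proved the bound (2) for unconstrained problems when only evaluations are allowed. That does not survive the addition of a solver, since a KKT point of any smooth function over a box costs one call.
- Jongen, Rückmann and Shikhman [16] showed that C-stationary points are the topologically relevant ones for MPECs. This explains why they are hard to avoid, but gives no bound for adaptive methods.
- Local search has no efficient deterministic black-box reduction to fixed point problems [8]. Hollender and Zampetakis [14] used this to separate unconstrained from box-constrained stationarity. Kontogiannis, Panageas and Pollatos [20] obtained a conditional obstruction for second-order stationarity. These works exclude efficient reductions. They do not treat MPECs or identify the optimal exponent in the presence of a solver.

Our proof borrows two ideas from proof complexity: turning a reduction into a polynomial identity [5, 8], and refuting the identity with a signed measure, or design [9]. We derive the identity directly from the Brouwer degree, with no loss depending on the dimension of the subproblem. We then construct smooth MPECs on which it gives the optimal exponent. Randomization is handled with a known lower bound on real polynomials for the OR function [13, 22].

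Section 2 fixes the notation and the computational model. Section 3 states the main theorem and proves the upper bounds. Section 4 proves the lower bound. Section 5 applies it to NLP-based methods, and Section 6 discusses its scope.

## 2 Preliminaries and basic assumptions

We write $\|\cdot\|$ for the Euclidean norm and the induced norm of multilinear forms, $t_+=\max\{t,0\}$, and $N_X(x)$ for the limiting normal cone. The *germ* of $f$ at $x$ is the class of functions that agree with $f$ near $x$. It determines all derivatives of $f$ at $x$.

We identify a set $S\subset\{1,\dots,A\}$ with its indicator vector, so that polynomials in $A$ variables can be evaluated at $S$. The next result is needed only for randomized schemes.

**Theorem 2.1** (Meka, Nguyen and Vu [22]; Harsha and Srinivasan [13]). *There is a constant $e_0>0$ with the following property. For every $k$ and all sufficiently large $A$, no random real polynomial $P$ of degree at most $k$ in $A$ variables satisfies both $\Pr[P(\emptyset)=0]\ge 1-e_0$ and $\Pr[P(S)=1]\ge 1-e_0$ for every $S\neq\emptyset$.*

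### 2.1 The model problem

We study

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\Omega_n:=\{x\in[-1,1]^n:\ 0\le x_1\perp x_2\ge 0\}. \tag{3}$$

The constraint functions are affine, and MPEC-LICQ, hence MPEC-CCP, holds at every feasible point. A lower bound for (3) therefore owes nothing to a failure of constraint qualifications.

For $x\in\Omega_n$ define the *M-stationarity residual*

$$r_f(x):=\operatorname{dist}\big(-\nabla f(x),\,N_{\Omega_n}(x)\big). \tag{4}$$

When $x_1=x_2=0$, the first two coordinates contribute the distance from $(\partial_1f(x),\partial_2f(x))$ to

$$\{(u,v):\ uv=0\ \text{ or }\ u,v>0\}. \tag{5}$$

The point $x$ is M-stationary iff $r_f(x)=0$. C-stationarity is obtained by replacing (5) with $\{uv\ge0\}$.

A convergent feasible sequence with $r_f(x^k)\to0$ is an MPEC-AKKT sequence in the sense of [23, Definition 3.2]. That definition also allows slightly infeasible points and approximately active constraints. For (3), a point passing this test with tolerance $\varepsilon<1/2$ can be moved by at most $\varepsilon$ onto the indicated constraints. If $\nabla f$ is $L$-Lipschitz, this gives $r_f\le(1+L)\varepsilon$. We therefore work with (4).

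For an integer $p\ge1$, let $\mathcal F_p^n(L,\Delta)$ be the class of $f\in C^p(\mathbb R^n)$ such that $D^pf$ is $L$-Lipschitz and $f(0)-\min_{\Omega_n}f\le\Delta$.

### 2.2 Schemes that call a solver

A *query* at $x\in\mathbb R^n$ returns the germ of $f$ at $x$.

**Definition 2.1.** A *subproblem of width* $q\ge1$ consists of a nonempty compact convex set $K\subset\mathbb R^d$ and, for each $w\in K$, a deterministic procedure that makes at most $q$ adaptive queries and returns a vector $\Phi_f(w)\in\mathbb R^d$. We require $\Phi_f$ to be continuous on $K$ for every $C^\infty$ function $f$ in the class. A *solution* is a point $w\in K$ with

$$-\Phi_f(w)\in N_K(w). \tag{6}$$

Solutions exist by Brouwer's theorem. The dimension $d$ is unrestricted, $\Phi_f$ need not be a gradient, and the query points need not depend continuously on $w$.

**Definition 2.2.** A *deterministic scheme* chooses each action as a function of the answers received so far. It may

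1. make a query, at cost 1;
2. pose a subproblem of width $q$ and receive one solution, at cost $q$; or
3. stop and output a point of $\Omega_n$.

We call the first two actions *operations*. The scheme has *budget* $k$ if its total cost never exceeds $k$, whatever the answers. A *randomized scheme* is a deterministic scheme selected by a discrete random seed. A *solver* is any rule for choosing the solutions. It may depend on $f$ and on the operations performed so far, but it does not see the seed.

The solver's own work is free, as is every computation not involving $f$. Section 5 shows that this model includes AKKT solvers for NLPs with nonconvex constraints.

## 3 The cost of the MPEC-AKKT condition

We first record how strong the solver is.

**Proposition 3.1.** *One subproblem of width 1 yields an exact C-stationary point of (3), for every $f\in C^1$ and every solver.*

*Proof.* Let $K=[-2,2]\times[-1,1]^{n-2}$. For $w=(t,x_3,\dots,x_n)$ put

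$$x(w)=\big((t-1)_+,\,(-t-1)_+,\,x_3,\dots,x_n\big),\qquad s=\min\{1,(t+1)_+/2\}.$$

Let $\Phi_f(w)=(s\,\partial_1f-(1-s)\,\partial_2f,\ \partial_3f,\dots,\partial_nf)$, with the derivatives taken at $x(w)$. If $|t|>1$, then (6) says that $r_f(x(w))=0$. If $|t|\le1$, it gives the KKT conditions in $x_3,\dots,x_n$, together with $s\,\partial_1f=(1-s)\,\partial_2f$. The last equation implies $\partial_1f\,\partial_2f\ge0$. □

For M-stationarity, the solver does not change the order of the cost.

**Theorem 3.2.** *For every integer $p\ge1$ there are constants $c_p,C_p>0$ with the following properties. Let $L,\Delta,\varepsilon>0$, let $T$ be given by (2), and assume that $\varepsilon\le c_pL$ and $c_pT\ge1$.*

1. *In every dimension $n\ge2$, some deterministic scheme with budget $C_pT$, using queries only, outputs a point with $r_f(x)\le\varepsilon$ for every $f\in\mathcal F_p^n(L,\Delta)$.*
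2. *There is a dimension $n\le T^2$ such that, for every deterministic scheme with budget $c_pT$, some $C^\infty$ function $f\in\mathcal F^n_p(L,\Delta)$ and some solver lead to an output with $r_f(x)>\varepsilon$.*
3. *For every $\beta\in(0,1)$ there is a dimension $n$ such that, for every randomized scheme with budget $c_pT$, some $C^\infty$ function $f\in\mathcal F^n_p(L,\Delta)$ and some solver give $\Pr[r_f(x)\le\varepsilon]\le\beta$.*

*Proof of item 1.* This is the standard regularization argument [6, 11]. Start at $x^0=0$. Let $m_k(x)$ be the Taylor polynomial of $f$ of order $p$ at $x^k$, plus $2L\|x-x^k\|^{p+1}/(p+1)!$. Let $x^{k+1}$ minimize $m_k$ on $\Omega_n$, and put $s_k=\|x^{k+1}-x^k\|$.

We have $m_k(x^{k+1})\le f(x^k)$ and $-\nabla m_k(x^{k+1})\in N_{\Omega_n}(x^{k+1})$. Taylor's theorem then gives

$$f(x^{k+1})\le f(x^k)-\frac{Ls_k^{p+1}}{(p+1)!},\qquad r_f(x^{k+1})\le\frac{3Ls_k^p}{p!}.$$

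Stop when the last bound is at most $\varepsilon$. Every earlier step lowers $f$ by at least a constant, depending only on $p$, times $L^{-1/p}\varepsilon^{(p+1)/p}$. Each step uses one query, so the total cost is $O(T)$. □

For $p=1$ this is the projected gradient method with step $1/(2L)$. Items 2 and 3 are proved in the next section.

## 4 Proof of the lower bound

The hard objectives encode $N$ nonempty sets $S_1,\dots,S_N$. A point with small residual must exhibit an element of each set. A query reveals one set, and tests at most one candidate element of each of the others. We show that a subproblem of width $q$ can be answered in a way that depends on only $q$ of the sets.

### 4.1 A counting lemma for variational inequalities

Let $\Sigma$ be a finite set, let $K\subset\mathbb R^d$ be nonempty, compact and convex, and let $\Phi_\sigma:K\to\mathbb R^d$ be continuous for each $\sigma\in\Sigma$. Suppose that for each $w\in K$ we have a partition $\mathcal P_w$ of $\Sigma$ such that $\sigma\mapsto\Phi_\sigma(w)$ is constant on each part.

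We call the parts of all these partitions *cells*. A cell $C$ is *solvable* if a single point of $K$ solves (6) for all $\Phi_\sigma$ with $\sigma\in C$.

**Lemma 4.1.** *There are integers $n_C$ such that*

$$\sum_{C\text{ solvable}}n_C\,\mathbf 1_C(\sigma)=1\qquad\text{for all }\sigma\in\Sigma. \tag{7}$$

*Proof.* Let $\Pi$ be the projection onto $K$, and consider Robinson's normal map

$$\Psi_\sigma(v)=v-\Pi(v)+\Phi_\sigma(\Pi(v)).$$

If $\Psi_\sigma(v)=0$, then $\Pi(v)$ solves (6). The difference $\Psi_\sigma(v)-v$ is bounded. Hence there is a cube $D$ centered at $0$ on which every continuous map within distance 1 of some $\Psi_\sigma$ has Brouwer degree 1 over $0$.

For each of the finitely many partitions $\mathcal P=\mathcal P_w$, let $V_{\mathcal P}\subset(\mathbb R^d)^\Sigma$ be the subspace of families that are constant on its cells. The map $\Psi=(\Psi_\sigma)_\sigma$ takes values in the union of these subspaces. Seminorms with the same kernel are equivalent in finite dimension. So there is a constant $M$ such that, for every nonempty collection $\mathfrak Q$ of these partitions and every $Y$,

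$$\operatorname{dist}\Big(Y,\bigcap_{\mathcal P\in\mathfrak Q}V_{\mathcal P}\Big)\le M\max_{\mathcal P\in\mathfrak Q}\operatorname{dist}(Y,V_{\mathcal P}).$$

Fix $\nu>0$ with $(M+2)\nu\le1$. Triangulate $D$ so that $\Psi$ varies by at most $\nu$ on each simplex. At a vertex $v$, let $\tilde\Psi(v)$ be the projection of $\Psi(v)$ onto the intersection of all $V_{\mathcal P}$ within distance $\nu$ of $\Psi(v)$. Extend $\tilde\Psi$ affinely to the simplices. Then $\|\tilde\Psi-\Psi\|\le(M+1)\nu$ on $D$.

For a $d$-simplex $s$, choose a partition $\mathcal P(s)$ whose subspace contains the value of $\Psi$ at one vertex of $s$. This subspace is within distance $\nu$ of the value at every vertex of $s$. Therefore $\tilde\Psi(s)\subset V_{\mathcal P(s)}$. In other words, the affine map $\tilde\Psi_\sigma|_s$ depends only on the cell of $\mathcal P(s)$ that contains $\sigma$.

Choose $b\in\mathbb R^d$ with $\|b\|\le\nu$ that, for every $\sigma$, avoids the images under $\tilde\Psi_\sigma$ of all $(d-1)$-faces and of all simplices on which $\tilde\Psi_\sigma$ is singular. These images form a null set. Put $n_s(\sigma)=\operatorname{sign}\det D\tilde\Psi_\sigma|_s$ if $b\in\tilde\Psi_\sigma(s)$, and $n_s(\sigma)=0$ otherwise. The degree formula for $\tilde\Psi_\sigma-b$ reads

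$$\sum_s n_s(\sigma)=1.$$

Each $n_s$ is constant on the cells of $\mathcal P(s)$. If it is nonzero on such a cell $C$, then some $v\in s$ satisfies $\|\Psi_\sigma(v)\|\le(M+2)\nu$ for all $\sigma\in C$. On the other hand, $\min_{v\in D}\max_{\sigma\in C}\|\Psi_\sigma(v)\|>0$ for each of the finitely many cells that are not solvable. For small $\nu$, only solvable cells contribute, and (7) follows. □

### 4.2 A family of hard MPECs

Fix positive integers $N,A_1,\dots,A_N$. Let $\Sigma_i$ be the family of nonempty subsets of $\{1,\dots,A_i\}$. We write elements of $\Sigma=\prod_i\Sigma_i$ as $\sigma=(S_1,\dots,S_N)$. Put $n=2+\sum_iA_i$ and write

$$x=(y,z,\xi),\qquad \xi=(\xi^1,\dots,\xi^N),\qquad \xi^i\in\mathbb R^{A_i},$$

where $(y,z)$ is the complementary pair.

A nonzero vector $v$ has at most one coordinate $c$ with $v_c\ge\frac45\|v\|$. If there is one, we call it the *symbol* $c(v)$. The statement "$c(v)\in S$" is false when $v$ has no symbol. Let $i(x)$ be the first index $i$ with $\|\xi^i\|<3/4$, and put $i(x)=N$ if there is none.

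**Lemma 4.2.** *There are positive constants $\varepsilon_0$ and $\ell_1,\ell_2,\dots$, independent of $N$ and the $A_i$, and functions $f_\sigma\in C^\infty(\mathbb R^n)$, $\sigma\in\Sigma$, with the following properties.*

*a) $\|D^{p+1}f_\sigma\|\le\ell_p$ on $\mathbb R^n$ for all $p\ge1$, and $f_\sigma(0)-\inf f_\sigma\le50N$.*

*b) The germ of $f_\sigma$ at $x$ is determined by the set $S_{i(x)}$ and the truth values of $c(\xi^j)\in S_j$ for $j=1,\dots,N$.*

*c) If $R\ge30$, $x\in R\,\Omega_n$ and $\operatorname{dist}(-\nabla f_\sigma(x),N_{R\Omega_n}(x))\le\varepsilon_0$, then $c(\xi^j)\in S_j$ for every $j$.*

*Proof.* **Step 1: construction.** Fix a nondecreasing $C^\infty$ function $\chi$ equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Put $\chi_{s,s'}(t)=\chi\big(\frac{t-s}{s'-s}\big)$ and $\zeta=1-\chi_{3/4,1}$. For $\eta>0$ let

$$\alpha(t)=4e^t\,\chi_{-3\eta,-2\eta}(t)\,\big(1-\chi_{1/2,2/3}(t)\big).$$

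Then $0\le\alpha<8$, and $\alpha'\ge\alpha$ on $(-\infty,1/2]$. The number $K_0=\max\{1,\max_{[1/2,2/3]}|\alpha'|\}$ does not depend on $\eta$. We fix

$$\kappa=\frac1{4K_0},\qquad \eta=\frac{\kappa}{1300}.$$

Let $a$ and $b$ be the functions that vanish on $(-\infty,\eta]$ and satisfy $a''=\chi_{\eta,2\eta}$ and $b'=(1-\chi_{1,2})a'$. They obey

$$t-2\eta\le a'(t)\le t_+,\qquad 0\le b'\le\min\{a',2\},\qquad 0\le b\le2,$$

and $b=a$ on $(-\infty,1]$. For a nonempty set $S$ with least element $m$, define

$$\psi_S(v)=a(\|v\|)-2\sum_{c\in S}b\big(5v_c-4\|v\|\big),$$

$$\pi_S(v)=\alpha(v_m)\big(1-\chi_{2\eta,3\eta}(\|v-v_me_m\|)\big).$$

The function $\psi_S$ is flat near the origin and has one valley for each element of $S$. The bump $\pi_S$ points from the flat region into one valley. It vanishes for $\|v\|\ge0.7$. Put

$$W(\xi)=\sum_i\psi_{S_i}(\xi^i),\qquad \theta(\xi)=\sum_i\zeta\Big(\sum_{j<i}\zeta(\|\xi^j\|)\Big)\,\pi_{S_i}(\xi^i).$$

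The factor in front of $\pi_{S_i}$ selects a single block. A similar smooth selector is used in [4].

Finally, let $\tau$ be a $C^\infty$ function with $\tau(t)=t$ on $[-9,9]$, $0\le\tau'\le1$, and $\tau'=0$ outside $[-10,10]$. Define

$$Q(y,z,\theta)=\tfrac12(y^2+z^2)+y-2z+\tfrac12(\theta-2)^2+\big(\tau(z)-\tau(y)\big)\theta,$$

$$f_\sigma(y,z,\xi)=W(\xi)+\kappa\,Q\big(y,z,\theta(\xi)\big). \tag{8}$$

**Step 2: properties a) and b).** Near a given $v$, only the term $c=c(v)$ of the sum in $\psi_S$ can be nonzero. Let $i=i(x)$. Near $x$, the terms of $\theta$ with index below $i$ vanish because their bumps do. Those with index above $i$ vanish because their selectors do. Thus, near $x$,

$$\theta=\zeta(U)\,\pi_{S_i}(\xi^i),\qquad U=\sum_{j<i}\zeta(\|\xi^j\|). \tag{9}$$

This proves b), and shows that $0\le\theta<8$.

All bounds in the rest of this step are independent of the dimensions. The derivatives of the norm of each positive order are bounded on $\{\|v\|\ge\eta\}$. For $\|v\|\ge2\eta$, the function $a(\|v\|)$ equals $\|v\|^2/2$ plus an affine function of $\|v\|$. Hence $D^k\psi_S$ is bounded for each $k\ge2$. The derivatives of each order of $\pi_S$ and of $u=\zeta(\|\cdot\|)$ are also bounded.

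For $k\ge2$ we have $\sum_j\|d^j\|^k\le\|d\|^k$, so $D^kW$ and $D^kU$ are bounded. Since $u\ge0$, we have $\|\nabla u\|^2\le2u\sup\|D^2u\|$. Summing over the blocks bounds $\nabla U$ on $\{U\le1\}$. Outside this set, $\zeta(U)$ vanishes locally.

By (9) and the chain rule, the derivatives of $\theta$ of each order are bounded. The function $Q$ is a fixed quadratic in $(y,z)$ plus a function with bounded derivatives on $\mathbb R^2\times[0,8]$. This gives the constants $\ell_p$. We also fix an absolute constant $M_0$ with $\|\nabla\theta\|\le M_0$.

We have $f_\sigma(0)=2\kappa$, $W\ge-4N$ and $Q\ge-163$. As $\kappa\le1/4$, the gap is at most $4N+42\le50N$.

**Step 3: two gradient estimates.** Let $r=\|v\|>0$. If $c=c(v)\in S$, put $s=5v_c-4r\in[0,r]$. Then

$$\nabla\psi_S(v)=\big(a'(r)+8b'(s)\big)\frac vr-10\,b'(s)\,e_c. \tag{10}$$

Otherwise $\nabla\psi_S(v)=a'(r)v/r$. In both cases $\|\nabla\psi_S(v)\|\le19r$.

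The first estimate is that, for an absolute constant $\gamma_0>0$,

$$\|\nabla\psi_S(v)\|<\gamma_0\quad\Longrightarrow\quad \|v\|<2\eta,\ \text{ or else }\ \|v\|>1\text{ and }c(v)\in S. \tag{11}$$

Indeed, suppose that $r\ge2\eta$. If $c(v)\in S$ is false, the gradient has norm at least $a'(2\eta)>0$. If it is true and $r\le1$, the norm of (10) is a fixed continuous function of $(r,v_c/r)\in[2\eta,1]\times[4/5,1]$. This function is positive when $v_c/r<1$, since $v$ and $e_c$ are then independent and $a'(r)>0$. It equals $a'(r)>0$ when $v_c/r=1$. Compactness gives (11).

The second estimate is

$$\theta(\xi)\ge\tfrac12\quad\Longrightarrow\quad\|\nabla W(\xi)-\kappa\nabla\theta(\xi)\|\ge\kappa/4. \tag{12}$$

Take $i$ as in (9), and put $v=\xi^i$, $S=S_i$, $m=\min S$ and $t=v_m$. Let $\partial$ denote the derivative with respect to this coordinate. Since $\pi_S(v)>0$, we have $-3\eta\le t\le2/3$ and $r\le|t|+3\eta<1$.

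If $t\le13\eta$, then $\partial\psi_S\le19\cdot16\eta$. If $t>13\eta$, then $s=5t-4r\ge t-12\eta>0$, so $c(v)=m$ and

$$\partial\psi_S=a'(r)\frac tr-2a'(s)\Big(5-\frac{4t}r\Big)\le r-2(s-2\eta)\le-t+31\eta.$$

In both cases $\partial W\le-t+320\eta$.

For $t\le1/2$ we have $\partial\theta\ge\theta\ge1/2$, and so $\partial(W-\kappa\theta)\le323\eta-\kappa/2\le-\kappa/4$. For $t>1/2$ we have $|\partial\theta|\le K_0$, and so $\partial(W-\kappa\theta)\le-\frac12+320\eta+\frac14\le-\kappa/4$. This proves (12).

**Step 4: property c).** Choose $\varepsilon_0>0$ with $(1+M_0)\varepsilon_0<\min\{\gamma_0,\kappa/4\}$.

We first show that the box does not affect the residual. Suppose that a coordinate of $\xi^j$ equals $\pm R$. Then $\theta$ is locally independent of $\xi^j$, and the corresponding partial derivative of $\psi_{S_j}$ has the sign of that coordinate. This is clear from (10), except for the coordinate $c$, where it follows from $\frac45a'(30)>20$. Similarly, $\partial_yQ>0$ at $y=R$ and $\partial_zQ>0$ at $z=R$. Thus normals to the box cannot reduce the distance in c).

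Consequently $\|\nabla_\xi f_\sigma(x)\|\le\varepsilon_0$, and by (5) one of the following cases occurs.

- *$y=z=0$ and $\partial_yf_\sigma,\partial_zf_\sigma\ge-\varepsilon_0$.* At such a point $\partial_yf_\sigma+\partial_zf_\sigma=-\kappa$, so this case is impossible.

- *$z=0$ and $|\partial_yf_\sigma|\le\varepsilon_0$.* Here $|y+1-\tau'(y)\theta|\le1/4$. Hence $y<9$, $\tau(y)=y$ and $\theta\ge3/4$. Also $\partial_\theta Q=-1-\partial_yQ$, so
$$\nabla_\xi f_\sigma=\nabla W-\kappa\nabla\theta-(\partial_yf_\sigma)\nabla\theta.$$
By (12), its norm is at least $\kappa/4-M_0\varepsilon_0>\varepsilon_0$. This case is also impossible.

- *$y=0$ and $|\partial_zf_\sigma|\le\varepsilon_0$.* Here $|z-2+\tau'(z)\theta|\le1/4$. Hence $z<9$, $\tau(z)=z$ and $\theta\le9/4$. Also $\partial_\theta Q=\partial_zQ$, so $\|\nabla W\|\le(1+M_0)\varepsilon_0<\gamma_0$.

In the remaining case, (11) applies to every block. Suppose that some block has norm below $2\eta$, and take the first one. All earlier blocks have norm above 1, so $U=0$ in (9) and $\theta\ge4e^{-2\eta}>3$. This contradicts $\theta\le9/4$. Hence $c(\xi^j)\in S_j$ for every $j$. □

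### 4.3 Solutions that reveal little

In this subsection the objective is $f_\sigma$, or a rescaling of it by factors independent of $\sigma$. Fix a proper subset $J\subset\{1,\dots,N\}$ and the sets $\sigma_J=(S_j)_{j\in J}$. Call the other indices *free*. Consider a subproblem of width $q$.

For $w\in K$, run the procedure that evaluates the subproblem at $w$, and record at each query the information listed in Lemma 4.2 b). Group the elements of $\prod_{j\notin J}\Sigma_j$ according to the resulting record. This defines a partition $\mathcal P_w$ as in Section 4.1.

A record determines the query points, so each cell is a product $C=\prod_{j\notin J}C_j$ of the following form.

- For $j$ in a set $I$ of at most $q$ free indices, $C_j$ consists of a single set $S_j$.
- For every other free $j$, the family $C_j$ is defined by at most $q$ conditions, each of the form $c\in S_j$ or $c\notin S_j$.

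We call a cell *quiet* if it has such a description in which all the conditions in the second item are of the form $c\notin S_j$. We fix one such description for each quiet cell.

A family $E\subset\Sigma_j$ is *$k$-rich* if there are real weights $\omega(S)$, $S\in E$, such that

$$\sum_{S\in E}\omega(S)P(S)=P(\emptyset)\quad\text{for all polynomials $P$ of degree at most }k. \tag{13}$$

Taking $P=1$ shows that the weights sum to 1.

**Example 4.1.** If $|X|>k$, the nonempty subsets of $X$ form a $k$-rich family, with $\omega(S)=(-1)^{|S|+1}$. Indeed, $\sum_{S\subset X}(-1)^{|S|}P(S)=0$ whenever $\deg P<|X|$.

**Lemma 4.3.** *If $E_j\subset\Sigma_j$ is $q$-rich for every free $j$, then $\prod_{j\notin J}E_j$ meets a quiet solvable cell.*

*Proof.* Let $\omega_j$ be the weights on $E_j$. Multiply (7) by $\prod_{j\notin J}\omega_j(S_j)$ and sum over $\prod_{j\notin J}E_j$. This gives

$$1=\sum_{C\text{ solvable}}n_C\prod_{j\notin J}\ \sum_{S\in E_j\cap C_j}\omega_j(S).$$

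Suppose that $C$ is not quiet. Then, for some $j$, the indicator of $C_j$ is a product of at most $q$ affine factors, one of which is the indicator of $c\in S$. This polynomial vanishes at $\emptyset$, so the term of $C$ is zero by (13). Some quiet solvable cell therefore has a nonzero term, and that cell meets $\prod E_j$. □

Against randomized schemes we need such a cell for most $\sigma$. The next lemma supplies a suitable distribution. Its product step is a pigeonhole version of the argument of Erdős [12].

**Lemma 4.4.** *For every $N\ge1$ and $\delta\in(0,1)$ there are integers $A_1,\dots,A_N$ and probability measures $\mu_j$ on $\Sigma_j$ such that:*

*a) $\mu_j\{S:c\in S\}\le\delta$ for all $j$ and $c$;*

*b) for every proper subset $J$, each subset of $\prod_{j\notin J}\Sigma_j$ of product measure at least $\delta$ contains a product of $N$-rich families.*

*Proof.* We first claim that, for each $\delta'>0$, there are an integer $A$ and a probability measure $\mu$ on the nonempty subsets of $\{1,\dots,A\}$ such that

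$$\mu\{S:P(S)=0\}<\delta'\quad\text{whenever }\deg P\le N\text{ and }P(\emptyset)=1. \tag{14}$$

Suppose that no such $\mu$ exists for a given $A$. There are finitely many possible zero sets, so the minimax theorem applies. It gives a random polynomial $P$ of degree at most $N$ with $P(\emptyset)=1$ and $\Pr[P(S)=0]\ge\delta'$ for every $S\ne\emptyset$. Take independent copies $P_1,\dots,P_k$, where $(1-\delta')^k\le e_0$. The polynomial $1-P_1\cdots P_k$ has degree at most $kN$, a bound independent of $A$. For large $A$ it contradicts Theorem 2.1. This proves the claim.

Applying (14) to one minus the $c$-th variable gives $\mu\{S:c\in S\}<\delta'$. Moreover, every $E$ with $\mu(E)\ge\delta'$ is $N$-rich. Indeed, by (14), each polynomial of degree at most $N$ that vanishes on $E$ vanishes at $\emptyset$. Evaluation at $\emptyset$ is therefore a linear combination of the evaluations at points of $E$.

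Now put $\delta_1=\delta/2$. Given $\delta_j$, choose $(A_j,\mu_j)$ by the claim with $\delta'=\delta_j$, and put $\delta_{j+1}=\delta_j2^{-|\Sigma_j|-1}$. Then a) holds.

For b), let $j$ be the least free index. We show, by induction on the number of free indices, that a set $B$ of measure at least $2\delta_j$ contains a product $\prod E_i$ with $\mu_i(E_i)\ge\delta_i$ for all free $i$. With one free index this is clear.

Otherwise, consider the choices of the remaining coordinates for which the section of $B$ in $\Sigma_j$ has measure at least $\delta_j$. They form a set of measure at least $\delta_j$. There are at most $2^{|\Sigma_j|}$ different sections. So one such section $E_j$ occurs on a set $B'$ of measure at least $2\delta_{j+1}$. We have $E_j\times B'\subset B$, and the induction hypothesis applies to $B'$ because the $\delta_i$ decrease. □

### 4.4 Proof of items 2 and 3 of Theorem 3.2

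We rescale as in [10]. Put

$$c_p=\min\Big\{\frac14,\ \frac{\varepsilon_0}{30^p\ell_p},\ \frac{\varepsilon_0}{100}\Big(\frac{\varepsilon_0}{\ell_p}\Big)^{1/p}\Big\},\qquad N=\lfloor c_pT\rfloor+1,\qquad \lambda=\Big(\frac{\ell_p\,\varepsilon}{\varepsilon_0L}\Big)^{1/p}.$$

Then $c_pT<N\le2c_pT$ and $\lambda\le1/30$. We use the objectives

$$\hat f_\sigma(x)=\frac{\varepsilon\lambda}{\varepsilon_0}\,f_\sigma(x/\lambda).$$

Their derivatives of order $p+1$ are bounded by $L$, and their gaps are at most $50N\varepsilon\lambda/\varepsilon_0\le\Delta$. So they belong to $\mathcal F_p^n(L,\Delta)$. Symbols are invariant under scaling, and Lemma 4.2 c) with $R=1/\lambda$ gives

$$r_{\hat f_\sigma}(x)\le\varepsilon\quad\Longrightarrow\quad c(\xi^j)\in S_j\ \text{ for all }j. \tag{15}$$

The schemes under consideration have total cost at most $N-1$.

*Proof of item 2.* Take $A_j=N+1$ for all $j$, so that $n=2+N(N+1)\le4N^2\le T^2$. We maintain a set $J$, values $\sigma_J$, and sets $X_j\subset\{1,\dots,N+1\}$ for the free indices. After cost $t$ has been spent, we require that:

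- $|J|\le t$ and $|X_j|\ge N+1-t$;
- all answers given are valid for every $\sigma$ that extends $\sigma_J$ and has $S_j\subset X_j$ for all free $j$.

Initially $J=\emptyset$ and every $X_j$ is the whole set $\{1,\dots,N+1\}$.

At a query, fix the one set required by Lemma 4.2 b), consistently with the above, if it is still free. Remove the queried symbols from the other sets $X_j$. The germ is then determined.

At a subproblem of width $q$, we have $t+q<N$, so $|X_j|>q$. By Example 4.1 and Lemma 4.3, some quiet solvable cell contains a $\sigma$ that is still allowed. Answer with a common solution of that cell. Fix the sets indexed by $I$ as the cell prescribes, and remove its excluded symbols from the other sets $X_j$. In both cases the requirements are preserved.

When the scheme outputs $x$, some index $j$ is free and $|X_j|\ge2$. Choose a nonempty $S_j\subset X_j$ that avoids $c(\xi^j)$, and complete $\sigma$ in any allowed way. By (15), $r_{\hat f_\sigma}(x)>\varepsilon$. □

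*Proof of item 3.* Choose $\delta>0$ so that $\delta_*:=(1+2^NN^2)\delta$ satisfies $2^{N^2}\delta_*\le\beta$. Draw $\sigma$ from the product measure of Lemma 4.4.

**Predicted answers.** Fix a proper subset $J$, the values $\sigma_J$, and an operation of cost $q<N$. To some pairs $(I,\sigma_I)$, with $I$ a set of at most $q$ free indices, we attach a *predicted answer*. We show that

$$\Pr\big[\text{no $I$ gives a valid predicted answer for }\hat f_\sigma\ \big|\ \sigma_J\big]\le\delta_*. \tag{16}$$

For a query, let $I$ consist of the index whose set is required by Lemma 4.2 b), or be empty if that index is in $J$. Predict the germ obtained when the membership tests at all other free indices are false. By Lemma 4.4 a), the prediction is wrong with probability at most $N\delta$.

For a subproblem, consider each pair $(I,\sigma_I)$ that occurs in the description of a quiet solvable cell. Choose one such cell $C(I,\sigma_I)$, and predict one of its common solutions. By Lemmas 4.3 and 4.4 b), the $\sigma$ that lie in no quiet solvable cell have conditional probability less than $\delta$. For every other $\sigma$, the cell $C(I,\sigma_I)$ is defined for some $I$.

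For fixed $I$ and $\sigma_I$, membership in $C(I,\sigma_I)$ requires only the absence of at most $Nq$ specified symbols. It therefore fails with probability at most $N^2\delta$. Summing over $I$ proves (16).

**The solver.** It starts with $J=\emptyset$. At each operation it takes the first $I$, in a fixed order, whose predicted answer is valid. It gives this answer and replaces $J$ by $J\cup I$. For a query, this is only bookkeeping, since the answer is the true germ. If no such $I$ exists, it returns arbitrary solutions from then on. This rule does not use the seed.

**The probability of success.** Fix the seed. For a sequence $\mathbf I=(I_1,\dots,I_k)$ of disjoint index sets, with $0\le k<N$ and union $J$, simulate the scheme by giving it the predicted answers attached to $I_1,\dots,I_k$ in turn, whether valid or not. Whether this simulation is defined depends only on $\sigma_J$, and so does the next action of the scheme. If it is defined, then $|J|$ is at most the cost spent, so $|J|<N$.

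Call $\mathbf I$ *exceptional* for $\sigma$ if the simulation is defined and the next action is either an operation with no valid predicted answer, or an output with residual at most $\varepsilon$.

Conditionally on $\sigma_J$, the first possibility has probability at most $\delta_*$ by (16). The second has probability at most $\delta$, by (15) and Lemma 4.4 a) applied to one free index. Only one of the two applies for a given $\sigma_J$. There are at most $2^{N^2}$ sequences, so the probability that some sequence is exceptional is at most $\beta$.

If no sequence is exceptional, induction on the operations shows that the actual run coincides with the simulation along the sets chosen by the solver. Its output then has residual above $\varepsilon$. Thus, for every seed, the scheme succeeds with probability at most $\beta$ over $\sigma$. Averaging over the seed gives one $\sigma$ for which it succeeds with probability at most $\beta$. □

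## 5 Algorithmic applications

### 5.1 NLP solvers with the AKKT stopping criterion

Consider an auxiliary problem

$$\text{minimize }\varphi(w)\quad\text{subject to}\quad g(w)\le0,\quad w\in K, \tag{17}$$

where $K$ is nonempty, compact and convex, and $\varphi$ and $g$ are continuously differentiable. Equalities are written as pairs of inequalities. Both $\varphi$ and $g$ may be nonconvex and may depend on $f$. We say that (17) has width $q$ if their values and gradients at any one point can be computed with $q$ queries.

**Definition 5.1.** Given tolerances $\delta,\delta'>0$, an *AKKT solver* returns one of the following:

1. a point $w\in K$ and multipliers $\mu\ge0$ such that $\|g(w)_+\|\le\delta$, $\mu_j=0$ whenever $g_j(w)<-\delta$, and
$$\operatorname{dist}\big(-\nabla\varphi(w)-\nabla g(w)^\top\mu,\ N_K(w)\big)\le\delta;$$
2. a point $w\in K$ with $\|g(w)_+\|>\delta$ and $\operatorname{dist}\big(-\nabla g(w)^\top g(w)_+,\,N_K(w)\big)\le\delta'$.

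The first outcome is the AKKT test of [23, Definition 3.1], with $w\in K$ kept as an explicit constraint. The second is the usual exit at a stationary point of the infeasibility. Without it, the solver would be a global oracle for nonconvex feasibility problems.

**Theorem 5.1.** *Items 2 and 3 of Theorem 3.2 remain true, with budget $c_pT/2$, for schemes that may also submit problems (17) to an AKKT solver, with tolerances of their choice, at a cost equal to the width.*

*Proof.* Put $\rho(w)=(1+\|\nabla\varphi(w)\|)/\delta'$ and

$$\Phi_f(w)=\nabla\varphi(w)+\rho(w)\,\nabla g(w)^\top g(w)_+.$$

This is a subproblem of width $q$. Let $w$ be any solution. If $\|g(w)_+\|\le\delta$, the first outcome holds with $\mu=\rho(w)g(w)_+$. Otherwise, dividing (6) by $\rho(w)$ shows that the second outcome holds.

A further $q$ queries determine the outcome and $\mu$. So an admissible answer of an AKKT solver can be produced at cost $2q$ in the model of Definition 2.2, and Theorem 3.2 applies. □

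**Remark 1.** The stopping test in [19] also asks for $|\mu_jg_j(w)|\le\delta$. For small $\delta$, this can be added to the first outcome when $K$ is a box and $g$ is semialgebraic and independent of $f$. The argument is that of [3].

Put $V=\frac12\|g_+\|^2$. The Łojasiewicz inequality [7] gives $a_0>0$ and $\vartheta\in(0,1)$ such that $\operatorname{dist}(-\nabla V,N_K)\ge a_0V^\vartheta$ wherever $V$ is small. At a solution of (6) with $\|g_+\|\le\delta$, it follows that

$$\sum_j|\mu_jg_j|=2\rho V\le2\big(\|\nabla\varphi\|/a_0\big)^{1/\vartheta}\rho^{\,1-1/\vartheta}.$$

It suffices to take for $\rho$ a large enough continuous function of $\|\nabla\varphi\|$.

### 5.2 Relaxation and penalty methods

Apply the relaxations of [17, 18, 24], the complementarity penalty, or the classical augmented Lagrangian to (3), keeping $K=[-1,1]^n$. Each resulting subproblem has the form (17) with width 1. The same holds for any smooth reformulation with bounded auxiliary variables that evaluates $f$ at a single point.

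**Corollary 5.2.** *Let $p=1$, $\beta\in(0,1)$, and let $k\ge\max\{1,\Delta/(2c_1L)\}$ be an integer. There is a dimension $n$ with the following property. Suppose that a possibly randomized method submits $k$ adaptively chosen problems (17) of width 1, evaluates each at the returned point, and outputs $x\in\Omega_n$. Then, for some $C^\infty$ function $f\in\mathcal F_1^n(L,\Delta)$ and some AKKT solver,*

$$r_f(x)>\sqrt{\frac{c_1L\Delta}{2k}}$$

*with probability at least $1-\beta$, whatever parameters and tolerances the method uses.*

*Proof.* Let $\varepsilon$ be the right-hand side. Then $c_1T=2k$ and $\varepsilon\le c_1L$. The simulation in Theorem 5.1 includes the evaluations at the returned points and costs $2k$. Apply item 3 of Theorem 3.2. □

By comparison, $k$ projected gradient steps give an iterate with residual $O(\sqrt{L\Delta/k})$.

The corollary also explains the hypotheses on the iterates in [23, Theorems 5.6, 5.8 and 5.9]. They restrict which approximate KKT point the solver returns. Within this model, no redesign of the subproblem can make a small M-stationarity residual follow from small relaxation parameters and tolerances alone.

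## 6 Conclusions

For a box with one complementarity constraint, a first-order solver for compact convex subproblems gives C-stationarity in one call. For the MPEC-AKKT residual, it leaves the dimension-free worst-case order unchanged, at every order of smoothness and even with randomization. This gives a quantitative form to the relation between AKKT and MPEC-AKKT suggested in [23].

The result has three restrictions.

- The solver promises first-order stationarity only. Guarantees of descent from a starting point, or of second-order stationarity as in [24], are additional information and are not covered.
- The ambient sets of the subproblems are compact and convex. The results of [14] on unbounded domains suggest that some such assumption is needed.
- The dimension grows with $T$. It is at most $T^2$ for deterministic schemes, but our proof for randomized schemes needs a much larger one.

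We do not know whether polynomial dimension suffices in the randomized case, or what the exact order is in fixed dimension.
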